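# Coherent Subgradients of Continuous Sums of Compactly Lipschitzian Mappings

Claude

*Autonomous unpublished manuscript*

**Summary.** – Let $g=\int f_s\,d\mu(s)$, where the $f_s$ are weakly continuous, weakly compactly lipschitzian mappings on a separable Banach space with integrably bounded difference quotients. We show that every element of the generalized Jacobian of $g$ is the integral of a *coherent* family $(T_s)$: outside one negligible set, every finite combination $\sum\lambda_iT_{s_i}$ belongs to the generalized Jacobian of $\sum\lambda_if_{s_i}$. The range may be any Banach space. The same holds for Thibault's subdifferential when the range is an order continuous Banach lattice and the generalized directional derivatives are integrably bounded. On standard Borel probability spaces, compactness conditions on the difference quotients, which semialgebraic integrands satisfy, turn these inclusions into equalities for Jacobians and, when the range is a function space, for subdifferentials. For bounded, uniformly Lipschitz Borel integrands with separable range, the condition for Jacobians is also necessary for equality, in its almost everywhere form, to hold for all probabilities and all deterministic perturbations.

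## Introduction.

The generalized gradient of an integral $g=\int f_s\,d\mu(s)$ of real Lipschitz functions on a separable Banach space satisfies the inclusion $\partial g(\bar x)\subset\int\partial f_s(\bar x)\,d\mu(s)$; see CLARKE [1, theorem 2.7.2]. In [15, corollary 5.9] THIBAULT extended it to a class of compactly lipschitzian mappings with values in a separable Banach lattice having weakly compact order intervals and the Radon-Nikodym property. His proof rests on a disintegration theorem of NEUMANN [13]. More general disintegration theorems for sublinear operators are found in KUSRAEV and KUTATELADZE [8, 9]. For real integrands, other spaces and other subdifferentials have been treated by MORDUKHOVICH and SAGARA [12] and by CORREA, HANTOUTE and PÉREZ-AROS [2], among others.

In the formulas of Clarke and Thibault the subgradients $T_s\in\partial f_s(\bar x)$ are chosen independently of one another. Cancellations between the $f_s$ are therefore lost, and the inclusion can be strict for very simple nonregular integrands. Our purpose is to recover these cancellations. Under assumptions weaker than those of [15], we prove that each $T\in\partial g(\bar x)$ is the integral of a family $(T_s)$ such that

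$$\sum_{i=1}^k\lambda_iT_{s_i}\in\partial\Big(\sum_{i=1}^k\lambda_if_{s_i}\Big)(\bar x)$$

for all $k$, all real $\lambda_i$ and all $s_i$ outside a single negligible set. We then give conditions, not involving regularity, under which this property characterizes $\partial g(\bar x)$.

The converse question is related to laws of large numbers. TIAN and ROYSET have shown in [17, corollary 4] that generalized gradients of sample averages need not converge to $\partial g(\bar x)$. In [18] they obtain convergence for broad classes of real integrands by comparing the sample average with $g$ in the Lipschitz pseudometric. Our sufficiency proof makes a local comparison of the same kind, based on a theorem of VAN HANDEL [6].

In § 1 we describe a generalized Jacobian suited to the problem and relate it to the subdifferential of [15]. This section is preparatory. Infinite dimensional Jacobians go back to THIBAULT [16] and PÁLES and ZEIDAN [14], the use of smooth approximations to WARGA [19] and ERMOLIEV, NORKIN and WETS [5], and averaging over a cube to MANKIEWICZ [10].

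The coherent decomposition is proved in § 2, for Jacobians with an arbitrary Banach range and for subdifferentials with an order continuous Banach lattice as range. The range need not be separable or have the Radon-Nikodym property.

In § 3 the measure is a probability, and coherence is required only for almost all sample averages. We show that the integrals of such families describe the almost sure limit, in the sense of support functions, of the Jacobians of the sample averages.

§ 4 concerns standard Borel probability spaces. It contains the exact formulas, the necessity result announced in the summary, and two examples. The second example shows that no formula using only the subdifferentials of finite combinations of the $f_s$ can be exact for all integrands.

Throughout, $E$ is a separable real Banach space and $F$ is a real Banach space with dual $F'$. We fix $\bar x\in E$ and omit it from the notation for derivatives. We denote by $\Omega$ the open ball with centre $\bar x$ and radius $2$; any other radius reduces to this one by rescaling the norm. The space $L(E,F)$ carries the topology of pointwise convergence. Its dual is $E\otimes F'$, with $\langle\sum v_j\otimes y'_j,T\rangle=\sum y_j'(Tv_j)$, and the word *weak*, applied to operators, refers to this duality.

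## 1. – The generalized Jacobian of a weakly compactly Lipschitzian mapping.

For $h:\Omega\to F$, $v\in E$ and $n\ge1$ we put

$$q_h(t,x;v)=t^{-1}[h(x+tv)-h(x)],$$
$$R_n(v)=\{(t,x)\mid 0<t<1/n,\ \|x-\bar x\|<2/n,\ x+tv\in\Omega\},$$
$$Q_n(h;v)=\{q_h(t,x;v)\mid (t,x)\in R_n(v)\}.$$

We denote by $D_h(v)$ the intersection of the weak closures of the sets $Q_n(h;v)$. It is the set $D_h(\bar x;v)$ of [15] for the weak topology of $F$.

**1.1. DEFINITIONS.** – A sequence $(t_n,x_n)$ is *admissible* if $t_n>0$, $t_n\to0$ and $x_n\to\bar x$. The mapping $h$ is *weakly compactly lipschitzian* at $\bar x$ if, for each $v$ and each admissible sequence, $(q_h(t_n,x_n;v))$ has a weakly convergent subsequence. We denote by $\mathcal L$ the vector space of those mappings which have this property and are Lipschitz on $\Omega$.

By the Eberlein-Šmulian theorem, a mapping which is compactly lipschitzian in the sense of [15] for the weak topology of $F$ is weakly compactly lipschitzian.

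Fix a sequence $(e_m)$ with dense linear span in $E$ and $\sum\|e_m\|\le1$. Let $\xi=\sum\xi_me_m$, where the $\xi_m$ are independent and uniformly distributed on $[0,1]$. Put

$$Z_n=\{(\varepsilon,x)\mid 0<\varepsilon<1/n,\ \|x-\bar x\|<1/n\},\qquad h_\varepsilon(x)=\mathbb E_\xi\,h(x+\varepsilon\xi).$$

**1.2. LEMMA.** – *Let $h$ be Lipschitz on $\Omega$. For $z=(\varepsilon,x)\in Z_1$ the mapping $h_\varepsilon$ has a Gateaux derivative $h[z]$ at $x$. It depends linearly on $h$, its norm is at most the Lipschitz constant of $h$, and $z\mapsto h[z]v$ is continuous for each $v$. Moreover,*

$$h[z]v\in\overline{\rm co}\,Q_n(h;v)\quad\text{for }z\in Z_n,\tag{1}$$

$$Q_k(h;v)\subset\overline{\rm co}\,\{h[z]v\mid z\in Z_n\}\quad\text{for }k\ge(2+\|v\|)n.\tag{2}$$

PROOF. – Integrating first with respect to $\xi_m$, we see that the derivative of $h_\varepsilon$ at $x$ in the direction $e_m$ exists and equals

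$$\mathbb E_\xi\,q_h\big(\varepsilon,x+\varepsilon(\xi-\xi_me_m);e_m\big).$$

This expression is continuous in $z$. Hence the directional derivative exists on the span of the $e_m$, where it is linear in the direction and continuous in $z$. Since the Lipschitz constant of $h_\varepsilon$ is at most that of $h$, these properties extend to all directions.

Relation (1) follows from $h[z]v=\lim_{t\downarrow0}\mathbb E_\xi\,q_h(t,x+\varepsilon\xi;v)$. For (2), take $(t,x)\in R_k(v)$ and let $\varepsilon\downarrow0$ in

$$q_{h_\varepsilon}(t,x;v)=\int_0^1h[(\varepsilon,x+\theta tv)]v\,d\theta.\qquad\square$$

**1.3. DEFINITION.** – For $h\in\mathcal L$ put $C_n(h)={\rm co}\{h[z]\mid z\in Z_n\}$. The *generalized Jacobian* of $h$ at $\bar x$ is

$$Jh=\bigcap_n{\rm cl}\,C_n(h).$$

Its support function is $\sigma(h;u)=\sup\{\langle u,T\rangle\mid T\in Jh\}$, for $u\in E\otimes F'$.

As $E$ is separable and $C_1(h)$ is norm bounded, $T\in Jh$ if and only if $T$ is the pointwise limit of a sequence $A_n\in C_n(h)$.

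**1.4. PROPOSITION.** – *Let $h,h_1,h_2\in\mathcal L$.*

a) *Every sequence $A_n\in{\rm cl}\,C_n(h)$ has a subsequence converging weakly to an element of $Jh$. The set $Jh$ is nonempty, convex and weakly compact.*

b) $\{Tv\mid T\in Jh\}=\overline{\rm co}\,D_h(v)$ *for every $v$.*

c) $\sigma(h;u)=\lim_n\sup_{z\in Z_n}\langle u,h[z]\rangle$, *the sequence being decreasing.*

d) $J(h_1+h_2)\subset Jh_1+Jh_2$.

PROOF. – a) Fix $v$. By (1) there are finite sets $G_n\subset Q_n(h;v)$ such that $A_nv$ is within $1/n$ of ${\rm co}\,G_n$. Listing $G_1,G_2,\dots$ one after another gives the quotients along an admissible sequence. Thus $\bigcup G_n$ is relatively weakly compact, and by Krein's theorem so is $\{A_nv\}$.

A diagonal extraction over the $e_m$, together with the bound on $\|A_n\|$, gives a weakly convergent subsequence of $(A_n)$. Its limit belongs to each of the closed convex sets ${\rm cl}\,C_n(h)$. Finally, $Jh$ is bounded, closed and convex, and its image under each evaluation is relatively weakly compact. It is therefore weakly compact by Tychonoff's theorem.

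b) Apply the above construction to a constant sequence $A_n=T\in Jh$. For $y'\in F'$ we get

$$y'(Tv)\le\limsup_n\max y'(G_n)\le\sup y'(D_h(v)),$$

because every subsequence of maximizers has a further subsequence converging weakly to a point of $D_h(v)$. Hence $Tv\in\overline{\rm co}\,D_h(v)$. Conversely, if $y\in\overline{\rm co}\,D_h(v)$, relation (2) gives $A_n\in C_n(h)$ with $A_nv\to y$, and we apply a).

c) The inequality $\le$ follows from the definition. The other follows from a), applied to approximate maximizers.

d) By c), $\sigma(h_1+h_2;\cdot)\le\sigma(h_1;\cdot)+\sigma(h_2;\cdot)$, and $Jh_1+Jh_2$ is convex and weakly compact. $\square$

REMARKS.

1) If $F=\mathbb R$, assertion b) shows that $Jh$ is Clarke's generalized gradient.

2) If $E$ and $F$ are finite dimensional, $Jh$ is Clarke's generalized Jacobian. Indeed, $h[z]$ is then an average of derivatives of $h$ near $x$, and $h[(\varepsilon,x)]\to h'(x)$ as $\varepsilon\downarrow0$ at each point of differentiability.

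3) The set $Jh$ does not depend on $(e_m)$. The derivative at $(\eta,x)$ constructed from another cube variable $\tilde\xi$ is the pointwise limit of $\mathbb E_{\tilde\xi}\,h[(\varepsilon,x+\eta\tilde\xi)]$ as $\varepsilon\downarrow0$.

For the rest of this section $F$ is a Banach lattice with order continuous norm. This is equivalent to the weak compactness of its order intervals, and it implies order completeness [11, theorem 2.4.2]. As in [15], we put

$$h^0(v)=\sup D_h(v)\in F\cup\{+\infty\},\qquad\partial h=\{T\in L(E,F)\mid Tv\le h^0(v)\text{ for all }v\}.$$

By proposition 1.4 b), for $h\in\mathcal L$ we have

$$h^0(v)=\sup\{Tv\mid T\in Jh\},\qquad Jh\subset\partial h.\tag{3}$$

An *operator convex combination* is a finite sum $\sum l_pT_p$ in which the $l_p$ are positive operators on $F$ with $\sum l_p={\rm Id}_F$. We write ${\rm op}(M)$ for the set of such combinations of elements of $M$. The set $\partial h$ is closed and ${\rm op}(\partial h)=\partial h$.

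We shall use the following case of a result of Kutateladze (see [15, proposition 4.11]).

**1.5. LEMMA.** – *Let $T,T_1,\dots,T_r$ be linear mappings of a vector space into an order complete vector lattice. If $Tv\le\sup_pT_pv$ for all $v$, then $T$ is an operator convex combination of the $T_p$.*

The next proposition is a form of the known description of support hulls (see [8, chapter 2]). We give a proof for the topology needed here.

**1.6. PROPOSITION.** – *If $h\in\mathcal L$ and $h^0$ is finite everywhere, every $T\in\partial h$ is the pointwise limit of a sequence in ${\rm op}(Jh)$.*

PROOF. – For $A\in\partial h$ we have $Av\in[-h^0(-v),h^0(v)]$, so $\partial h$ is norm bounded by the Banach-Steinhaus theorem. It is thus enough to approximate $T$ on a finite dimensional subspace $L$.

Let $(b_i)$ be a basis of $L$ with coordinate functionals $\varphi_i$. Put $\|v\|_\infty=\max|\varphi_i(v)|$ and $k=\sum_i(|h^0(b_i)|+|h^0(-b_i)|)$. Then $|Av|\le\|v\|_\infty k$ for $A\in\partial h$ and $v\in L$.

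Let $(w_j)$ be a finite $\varepsilon$-net of the unit sphere of $(L,\|\cdot\|_\infty)$. By (3) and order continuity, there are $T_1,\dots,T_r\in Jh$ such that the positive element

$$a=\sum_j\Big(h^0(w_j)-\sup_pT_pw_j\Big)$$

has norm less than $\varepsilon$. Put $c=a+2\varepsilon k$. Comparing a unit vector with the nearest $w_j$ and using homogeneity, we obtain

$$Tv\le\sup_pT_pv+\|v\|_\infty c=\sup_{p,i,\pm}\big(T_pv\pm\varphi_i(v)c\big)\qquad(v\in L).$$

Lemma 1.5 provides coefficients $l_{p,i,\pm}$. With $l_p=\sum_{i,\pm}l_{p,i,\pm}$ we have $|Tv-\sum l_pT_pv|\le\|v\|_\infty c$ on $L$. Since $\|c\|\le\varepsilon(1+2\|k\|)$, the proposition follows. $\square$

## 2. – Coherent decomposition of the subgradients of a continuous sum.

Let $(S,\Sigma,\mu)$ be a complete measure space and let $f:S\times\Omega\to F$. We write $f_s=f(s,\cdot)$ and make the following assumptions, together denoted by (H):

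- (H1) $f(\cdot,x)$ is Bochner integrable for each $x\in\Omega$;
- (H2) each $f_s$ is continuous for the weak topology of $F$ and weakly compactly lipschitzian at $\bar x$;
- (H3) for each $v$ there is an integrable $\beta_v:S\to[0,\infty[$ such that $\|q_{f_s}(t,x;v)\|\le\beta_v(s)$ whenever $s\in S$, $t>0$ and $x,x+tv\in\Omega$.

We put $g(x)=\int f(s,x)\,d\mu(s)$. For statements about $\partial$ we shall add:

- (O) $F$ is a Banach lattice with order continuous norm, and $f_s^0(v)\in F$ and $\|f_s^0(v)\|\le\beta_v(s)$ for all $s$ and $v$.

REMARK. – The assumptions of [15, § 5] imply (H) and (O) on a ball around $\bar x$. In the notation of that paper, take $\beta_v(s)=2\alpha(s)\|v\|+\beta(s,v)$. The bound in (H3) is immediate for $t\le1$ and follows for larger $t$ by subdividing the segment. Condition (O) holds because $D_{f_s}(v)\subset[k_1(s,v),k_2(s,v)]$.

A family $(T_s)_{s\in S}$ in $L(E,F)$ will be called *integrable* if $s\mapsto T_sv$ is Bochner integrable for each $v$. Its *integral* is the operator $v\mapsto\int T_sv\,d\mu$. This operator is continuous, since by Fatou's lemma $v\mapsto\int\|T_sv\|\,d\mu$ is a lower semicontinuous seminorm on a Banach space.

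We shall need a result of DIESTEL, RUESS and SCHACHERMAYER [3, corollary 2.6].

**2.1. PROPOSITION.** – *Let $(u_n)$ be a sequence in $L^1(\mu,F)$ with $\|u_n(s)\|\le\gamma(s)$ for an integrable $\gamma$. If $\{u_n(s)\mid n\ge1\}$ is relatively weakly compact for almost every $s$, then $\{u_n\}$ is relatively weakly compact in $L^1(\mu,F)$.*

The measure is finite in [3]. The general case follows by considering $u_n/\gamma$ and the measure $\gamma\mu$.

**2.2. LEMMA.** – *Under* (H), *the mappings $f_s$ and $g$ belong to $\mathcal L$. For $z\in Z_1$ the family $(f_s[z])$ is integrable, its integral is $g[z]$, and $\|f_s[z]v\|\le\beta_v(s)$.*

PROOF. – Let $h$ be either $f_s$ or the mapping $x\mapsto f(\cdot,x)$ of $\Omega$ into $L^1(\mu,F)$. The function $(x,x')\mapsto\|h(x)-h(x')\|$ is lower semicontinuous, by (H2) and, in the second case, Fatou's lemma. Therefore

$$p(v)=\sup\{\|q_h(t,x;v)\|\mid t>0,\ x\in\Omega,\ x+tv\in\Omega\}$$

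is lower semicontinuous. It is finite by (H3), and absolutely homogeneous. It is also subadditive: a segment of direction $v+w$ in $\Omega$ can be replaced by a fine polygonal line in $\Omega$ whose sides have directions $v$ and $w$ alternately. Hence $p$ is a continuous seminorm and $h$ is Lipschitz. It follows that $g$ is Lipschitz.

Applying proposition 2.1 to $u_n(s)=q_{f_s}(t_n,x_n;v)$ and integrating, we see that $g\in\mathcal L$. Fubini's theorem gives $g_\varepsilon=\int(f_s)_\varepsilon\,d\mu$. The remaining assertions follow from (H3) and dominated convergence. $\square$

**2.3. LEMMA.** – *Let $(V^n_s)$, $n\ge1$, be integrable families. Suppose that for each $v$ there is an integrable $\gamma_v$ such that, for every $s$, the set $\{V_s^nv\mid n\ge1\}$ is relatively weakly compact and bounded in norm by $\gamma_v(s)$. Then there are convex combinations $W^n\in{\rm co}\{V^k\mid k\ge n\}$, with coefficients independent of $s$, and an integrable family $(T_s)$ such that:*

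i) *$W_s^n\to T_s$ pointwise on $E$ for every $s$ outside a negligible set;*

ii) *$\int\|W_s^nv-T_sv\|\,d\mu\to0$ for every $v$.*

PROOF. – By proposition 2.1 and a diagonal extraction, a subsequence of $(V^n)$ converges weakly in $L^1(\mu,F)$ at every $e_m$. Mazur's theorem, applied in finite powers of $L^1(\mu,F)$, gives convex combinations $W^n$ which converge in norm at every $e_m$. After a further extraction, $(W_s^ne_m)$ converges for all $m$ and all $s$ outside a negligible set.

For each $s$ the operators $W^n_s$ are uniformly bounded, by the Banach-Steinhaus theorem. This gives i), and ii) follows by dominated convergence. $\square$

**2.4. DEFINITION.** – An integrable family $(T_s)$ is *$J$-coherent* if $T_s\in Jf_s$ for every $s$ and there is a negligible set $S_0$ such that

$$\sum_{i=1}^k\lambda_iT_{s_i}\in J\Big(\sum_{i=1}^k\lambda_if_{s_i}\Big)$$

for all $k\ge1$, all $\lambda_i\in\mathbb R$ and all $s_i\in S\setminus S_0$. Under (O), *$\partial$-coherent* families are defined in the same way with $\partial$ in place of $J$.

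We can now prove our main result.

**2.5. THEOREM.** – *Assume* (H).

a) *Every $T\in Jg$ is the integral of a $J$-coherent family.*

b) *If* (O) *also holds, then $g^0$ is finite everywhere and every $T\in\partial g$ is the integral of a $\partial$-coherent family.*

PROOF. – a) Write $T$ as the pointwise limit of convex combinations $\sum_jc_{nj}\,g[z_{nj}]$ with $z_{nj}\in Z_n$, and put

$$V_s^n=\sum_jc_{nj}\,f_s[z_{nj}]\in C_n(f_s).$$

By proposition 1.4 a) and lemma 2.2, lemma 2.3 applies. It gives $W^n$, a negligible set $S_0$ and a family $(T_s)$ whose integral is $T$.

Each $W_s^n$ is a convex combination of operators $f_s[z]$ with $z\in Z_n$, and neither the points $z$ nor the coefficients depend on $s$. Since $h\mapsto h[z]$ is linear, it follows that

$$\sum_i\lambda_iW^n_{s_i}\in C_n\Big(\sum_i\lambda_if_{s_i}\Big).$$

If no $s_i$ belongs to $S_0$, we obtain the required relation by letting $n\to\infty$. For $s\in S_0$ we replace $T_s$ by any element of $Jf_s$.

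b) Let $A=\sum l_pT^p\in{\rm op}(Jg)$. Choose by a) $J$-coherent families $(T^p_s)$ with integrals $T^p$, and put $V_s=\sum l_pT_s^p$. This family has integral $A$. It is $\partial$-coherent, because for $h=\sum\lambda_if_{s_i}$, with the $s_i$ outside the exceptional sets, we have

$$\sum_i\lambda_iV_{s_i}=\sum_pl_p\Big(\sum_i\lambda_iT^p_{s_i}\Big)\in{\rm op}(Jh)\subset\partial h.$$

Moreover, every $\partial$-coherent family satisfies

$$V_sv\in[-f_s^0(-v),f_s^0(v)],\qquad\|V_sv\|\le\beta_v(s)+\beta_{-v}(s),\tag{4}$$

and these order intervals are weakly compact.

By (4) and proposition 2.1, the set $M_v=\{Av\mid A\in{\rm op}(Jg)\}$ is relatively weakly compact. It is also directed upwards. Indeed, $\sup(Av,A'v)=(\pi A+({\rm Id}_F-\pi)A')v$, where $\pi$ is the projection on the band generated by $(Av-A'v)^+$. A weak cluster point of the increasing net $M_v$ is an upper bound of $M_v$. By (3), $g^0(v)$ is therefore finite.

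Now let $T\in\partial g$. By proposition 1.6, $T$ is the pointwise limit of a sequence $A_n\in{\rm op}(Jg)$. Each $A_n$ is the integral of a $\partial$-coherent family $(V_s^n)$. By (4), lemma 2.3 applies and gives a family $(T_s)$ with integral $T$.

Let $S_0$ be the union of the countably many exceptional sets involved. Since every set $\partial(\sum\lambda_if_{s_i})$ is closed and convex, the coherence relations pass from the $V^n$ to the $W^n$, and then to $(T_s)$, outside $S_0$. On $S_0$ we choose any $T_s\in\partial f_s$. $\square$

REMARK. – Corollary 5.9 of [15] is obtained from b) by retaining only the condition $T_s\in\partial f_s$.

## 3. – Integrals of almost coherent families.

From now on $\mu$ is a probability. For a function or family $\psi$ indexed by $S$ we write $P_N\psi=N^{-1}\sum_{i=1}^N\psi_{s_i}$. We denote by $\mathbb E$ integration in $(s_1,s_2,\dots)$ with respect to the product measure.

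**3.1. DEFINITION.** – An integrable family $(T_s)$ is *almost $J$-coherent* if, for every $N$, we have $P_NT\in J(P_Nf)$ almost surely. We denote by $I_J(f)$ the set of integrals of these families. Under (O), the set $I_\partial(f)$ is defined in the same way with $\partial$ in place of $J$.

Coherent families are almost coherent. Theorem 2.5 therefore gives

$$Jg\subset I_J(f)\qquad\text{and, under (O),}\qquad\partial g\subset I_\partial(f).\tag{5}$$

The next result identifies the support function of $I_J(f)$.

**3.2. THEOREM.** – *Assume* (H), *with $\mu$ a probability. For each $u\in E\otimes F'$ we have almost surely*

$$\lim_N\sigma(P_Nf;u)=\inf_N\mathbb E\,\sigma(P_Nf;u)=\max\{\langle u,T\rangle\mid T\in I_J(f)\}.$$

PROOF.

1) For $w=\sum v_j\otimes y_j'$ put $b_w=\sum\|y_j'\|\beta_{v_j}$, so that $|\langle w,f_s[z]\rangle|\le b_w(s)$. Put $m_z(s)=\langle u,f_s[z]\rangle$ and

$$p_N=\sigma(P_Nf;u)=\lim_n\sup_{z\in Z_n}P_Nm_z.$$

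By continuity in $z$, the suprema may be taken over countable dense sets, so $p_N$ is measurable. The process $(Np_N)$ is subadditive and $|p_N|\le P_Nb_u$. Since the shift is ergodic, Kingman's subadditive ergodic theorem [7] shows that $p_N$ converges almost surely to $\gamma=\inf_N\mathbb Ep_N$.

If $(T_s)$ is almost $J$-coherent, then $\langle u,\int T_s\,d\mu\rangle=\mathbb E\langle u,P_NT\rangle\le\mathbb Ep_N$ for all $N$. It remains to construct such a family with $\langle u,\int T_s\,d\mu\rangle\ge\gamma$.

2) Enumerate a countable dense subset of $Z_N$. Let $z_N(s_1,\dots,s_N)$ be its first element $z$ such that $P_Nm_z>p_N-1/N$. The function $z_N$ is measurable and symmetric. For $k\le N$ and $h\in\mathcal L$ put

$$M^N_{s_1,\dots,s_k}h=\int h[z_N(s_1,\dots,s_N)]\,d\mu(s_{k+1})\cdots d\mu(s_N).$$

This is a countable convex combination of operators $h[z]$, so it belongs to ${\rm cl}\,C_N(h)$. It is linear in $h$ and symmetric in $s_1,\dots,s_k$.

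Put $V_s^N=M^N_sf_s$. These families are integrable, and by symmetry

$$\Big\langle u,\int V_s^N\,d\mu\Big\rangle=\mathbb E\,m_{z_N}(s_1)=\mathbb E\,P_Nm_{z_N}\ge\gamma-1/N.$$

Since $V^N_s\in{\rm cl}\,C_N(f_s)$, lemma 2.3 applies. It gives convex combinations $W^n$ and a family $(T_s)$ with $\langle u,\int T_s\,d\mu\rangle\ge\gamma$.

3) Fix $k\ge1$ and $w\in E\otimes F'$. We claim that

$$\mathbb E\,\big|\langle w,M^N_{s_1,\dots,s_k}f_{s_1}-V^N_{s_1}\rangle\big|\to0\quad\text{as }N\to\infty.\tag{6}$$

For $k=1$ there is nothing to prove. For $k\ge2$ we use the orthogonality argument familiar from symmetric statistics. Fix $s_1$, and regard $X=\langle w,f_{s_1}[z_N]\rangle$ as a symmetric function of $s_2,\dots,s_N$. It is bounded by $b_w(s_1)$.

Choose $r=\lfloor(N-1)/(k-1)\rfloor$ disjoint blocks of $k-1$ of these variables, the first being $(s_2,\dots,s_k)$. The spaces of centred $L^2$ functions of the different blocks are mutually orthogonal. The projections of $X$ on them have equal norms by symmetry, so by Bessel's inequality each norm is at most $r^{-1/2}b_w(s_1)$. The first projection is the expression inside the absolute value in (6). Integration in $s_1$ proves the claim.

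By symmetry, (6) also holds with $f_{s_i}$ and $V^N_{s_i}$ for each $i\le k$. Averaging over $i$, we find

$$\langle w,P_kV^N\rangle=\langle w,M^N_{s_1,\dots,s_k}(P_kf)\rangle+\rho_N\le\sup_{z\in Z_N}\langle w,(P_kf)[z]\rangle+\rho_N,$$

where $\rho_N\to0$ in $L^1(\mu^k)$. We pass to the combinations $W^n$ and then to the limit. Proposition 1.4 c) gives

$$\langle w,P_kT\rangle\le\sigma(P_kf;w)\quad\text{almost surely}.\tag{7}$$

4) It remains to see that countably many $w$ suffice. By (H1), the continuity of the $f_s$ and the separability of $E$, almost all $f_s$ take their values in one closed separable subspace $F_0$. Almost surely, then, $P_kT$ and all elements of $J(P_kf)$ take their values in $F_0$.

Choose a sequence $(y'_j)$ in $F'$ separating the points of $F_0$. The tensors $e_m\otimes y_j'$ define a weakly continuous linear injection of $L(E,F_0)$ into $\mathbb R^{\mathbb N\times\mathbb N}$, under which $J(P_kf)$ has a compact convex image. A point of $L(E,F_0)$ outside $J(P_kf)$ is therefore strictly separated from it by a finite rational combination of these tensors. Applying (7) to all such combinations, we conclude that $P_kT\in J(P_kf)$ almost surely. $\square$

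REMARK. – Suppose that $E$ and $F$ are finite dimensional. The set $I_J(f)$ is convex, and it is closed by lemma 2.3. Theorem 3.2 then says that Clarke's Jacobians of the sample averages converge almost surely to $I_J(f)$ in the Hausdorff distance, whether or not this set equals $Jg$.

## 4. – Cases of equality.

In this section $S$ is a standard Borel space and $\mu$ is the completion of a Borel probability.

**4.1. DEFINITION.** – A function $\varphi:S\times\Omega\to\mathbb R$, Borel in $s$ and Lipschitz in $x$, is *universally compact* at $\bar x$ if the following holds. For every $v$, every admissible sequence $(t_n,x_n)$ and every Borel probability $\nu$ on $S$, the functions $s\mapsto q_{\varphi_s}(t_n,x_n;v)$ have a subsequence converging in $\nu$-measure.

REMARKS.

1) The condition holds whenever pointwise convergent subsequences can be extracted. In particular it is automatic if $S$ is countable.

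2) It holds if $S\subset\mathbb R^p$, $E=\mathbb R^d$ and $\varphi$ is semialgebraic or, more generally, definable in an o-minimal expansion of the real field. Indeed, the sets $\{s\mid q_{\varphi_s}(t,x;v)<a\}$ then form a Vapnik-Chervonenkis class [4, chapter 5]. By [6, theorem 1.6], the functions $\arctan q_{\varphi_s}(t_n,x_n;v)$ form a totally bounded subset of $L^1(\nu)$. A subsequence of them converges $\nu$-almost everywhere. The corresponding quotients converge too, since they are bounded for each $s$.

We shall use the following part of [6, theorem 1.3].

**4.2. PROPOSITION.** – *Let $G$ be a countable, uniformly bounded set of Borel functions on a standard Borel space. If $G$ is totally bounded in $L^1(\nu)$ for every Borel probability $\nu$, then, for every Borel probability $\mu$,*

$$\sup_{\psi\in G}\Big|P_N\psi-\int\psi\,d\mu\Big|\to0\quad\text{almost surely}.$$

**4.3. LEMMA.** – *Let $\varphi$ be universally compact and satisfy* (H3). *Fix $v$, write $\psi_{t,x}(s)=q_{\varphi_s}(t,x;v)$, and put*

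$$\Delta_N(\varphi;v)=\sup_{(t,x)\in R_N(v)}\Big|P_N\psi_{t,x}-\int\psi_{t,x}\,d\mu\Big|.$$

*Then $\mathbb E\,\Delta_N(\varphi;v)\to0$.*

PROOF. – By continuity, the supremum may be taken over a fixed countable dense subset of $R_N(v)$. It is integrable by (H3). Choose a nonempty finite subset of $R_N(v)$ such that restricting the supremum to it lowers the expectation by at most $1/N$. These finite sets, listed in order, form an admissible sequence. Let $G$ be the corresponding set of functions $\psi_{t,x}$, and put $b=\sup_{\psi\in G}|\psi|\le\beta_v$.

For $K>0$, the set $\{\psi1_{\{b\le K\}}\mid\psi\in G\}$ is uniformly bounded and relatively compact in every $L^1(\nu)$. Proposition 4.2 and bounded convergence give

$$\limsup_N\mathbb E\,\Delta_N(\varphi;v)\le2\int_{\{b>K\}}b\,d\mu.$$

It remains to let $K\to\infty$. $\square$

By a *function space* over a $\sigma$-finite measure space $(\Theta,m)$ we mean a Banach lattice which is an order ideal of $L^0(m)$ and whose elements are integrable on sets of finite measure. Examples with order continuous norm are $\mathbb R^d$, $c_0$, $l^p$ and $L^p$ for $1\le p<\infty$. A Bochner integrable mapping into such a space has a jointly measurable representative, and its integral is computed pointwise almost everywhere. This is seen by restricting to sets of finite measure and using $L^1(\mu,L^1(m))=L^1(\mu\otimes m)$.

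**4.4. THEOREM.** – *Assume* (H), *with $\mu$ a Borel probability on a standard Borel space.*

a) *If $y'\circ f$ is universally compact for every $y'\in F'$, then*

$$Jg=\Big\{\int T_s\,d\mu\ \Big|\ (T_s)\text{ is }J\text{-coherent}\Big\}=I_J(f).$$

*If* (O) *also holds, then $\partial g={\rm cl}\,{\rm op}(I_J(f))$.*

b) *Assume* (O), *and let $F$ be a function space over $(\Theta,m)$. Suppose that $f(s,x)$ is the class of $\omega\mapsto\varphi^\omega(s,x)$, where $\varphi^\omega(s,x)$ is jointly measurable in $(s,\omega)$, and that each real integrand $\varphi^\omega$ is universally compact and satisfies* (H3). *Then*

$$\partial g=\Big\{\int T_s\,d\mu\ \Big|\ (T_s)\text{ is }\partial\text{-coherent}\Big\}=I_\partial(f).$$

PROOF. – By theorem 2.5, it is enough to reverse the inclusions (5). The last assertion of a) will then follow from proposition 1.6.

a) Let $(T_s)$ be almost $J$-coherent with integral $A$, and let $u=\sum v_j\otimes y'_j$. Applying (1) to $P_Nf-g$, we obtain almost surely

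$$\langle u,P_NT\rangle\le\sup_{z\in Z_N}\langle u,(P_Nf)[z]\rangle\le\sup_{z\in Z_N}\langle u,g[z]\rangle+\sum_j\Delta_N(y_j'\circ f;v_j).$$

We integrate and let $N\to\infty$. Lemma 4.3 and proposition 1.4 c) give $\langle u,A\rangle\le\sigma(g;u)$. As $Jg$ is closed and convex, $A\in Jg$.

b) Let $(T_s)$ be almost $\partial$-coherent with integral $A$, and fix $v$. Put $\delta_N(\omega)=\Delta_N(\varphi^\omega;v)$. This is a jointly measurable function of $(s_1,\dots,s_N,\omega)$.

For fixed $s_1,\dots,s_N$, the set $\{y\in F\mid y\le\delta_N\ m\text{-a.e.}\}$ is closed and convex, and it contains $Q_N(P_Nf-g;v)$. By (1) it contains $Bv$ for every $B\in J(P_Nf-g)$. Proposition 1.4 d) and (3) then give

$$Bv\le g^0(v)+\delta_N\quad m\text{-a.e.},\qquad\text{for every }B\in J(P_Nf).$$

The supremum $(P_Nf)^0(v)$ of these elements $Bv$ is finite, by (O) and proposition 1.4 d). By order continuity it is a norm limit of finite suprema, so it satisfies the same bound. Hence, almost surely,

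$$(P_NT)v\le g^0(v)+\delta_N\quad m\text{-a.e.}$$

By Fubini's theorem, for almost every $\omega$ and all $N$,

$$(Av)(\omega)\le g^0(v)(\omega)+\mathbb E\,\Delta_N(\varphi^\omega;v).$$

Lemma 4.3 yields $Av\le g^0(v)$. Thus $A\in\partial g$. $\square$

We now show that the assumption in a) cannot be weakened if the formula is to hold for all measures and to survive the addition of a mapping independent of $s$.

**4.5. THEOREM.** – *Let $S$ be a standard Borel space and let $F$ be separable. Suppose that $f$ is bounded and Borel in $s$, and that the $f_s$ belong to $\mathcal L$ and have a common Lipschitz constant. The following are equivalent:*

i) *$y'\circ f$ is universally compact for every $y'\in F'$;*

ii) *for every Borel probability $\mu$ on $S$ and every $h\in\mathcal L$,*

$$J\Big(\int(f_s+h)\,d\mu\Big)=I_J(f+h).$$

PROOF. – The integrand $f+h$ satisfies (H) for every $\mu$. If i) holds for $f$, it holds for $f+h$, because the quotients of $y'\circ h$ form a bounded sequence of constants. Thus ii) follows from theorem 4.4 a).

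Suppose that i) fails for some $y'$, $v$, admissible sequence $(t_n,x_n)$ and probability $\mu$. Take $h=-g$ and $\tilde f=f-g$. The left-hand side in ii) is then $\{0\}$. The functions

$$r_n(s)=y'\big(q_{\tilde f_s}(t_n,x_n;v)\big)$$

are uniformly bounded, have integral zero, and have no subsequence converging in measure. After an extraction we may suppose that $r_n\to r$ and $\exp(r_n-r)\to w$ for the weak star topology of $L^\infty(\mu)$. Then $\int r\,d\mu=0$ and $\liminf\int(r_n-r)^2d\mu>0$.

On a bounded interval we have $e^a\ge1+a+ca^2$ for some $c>0$. Consequently $w\ge1$ and $\int w\,d\mu>1$, so that $\int\log w\,d\mu>0$.

Fix $N$. Testing against products of functions of one variable, we see that

$$\prod_{i=1}^N\exp\big(r_n(s_i)-r(s_i)\big)\to\prod_{i=1}^Nw(s_i)$$

for the weak star topology of $L^\infty(\mu^N)$. By Fatou's lemma, the weak star limit of a bounded sequence is almost everywhere at most its upper limit. Taking logarithms and using proposition 1.4 b), we obtain almost surely

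$$\sigma(P_N\tilde f;v\otimes y')\ge\limsup_nP_Nr_n\ge P_N(r+\log w).$$

Hence $\mathbb E\,\sigma(P_N\tilde f;v\otimes y')\ge\int\log w\,d\mu>0$ for every $N$. By theorem 3.2, $I_J(\tilde f)$ contains a nonzero operator, and ii) fails. $\square$

**4.6. EXAMPLES.** – In both examples $F=\mathbb R$, so that $J=\partial$, and $\bar x=0$.

a) Let $E$ be the Euclidean plane, let $S$ be the unit circle with normalized length, and put

$$f_s(x)=|\langle s,x\rangle|-\frac2\pi\|x\|.$$

Then $g=0$. Computing gradients along the half-lines through $\pm s$ shows that $\pm(1-2/\pi)s\in\partial f_s$. Given a unit vector $a$, choose the sign of $\langle s,a\rangle$. The resulting selection has integral $(2/\pi)(1-2/\pi)a$. Thus the convex set $\int\partial f_s\,d\mu$, which is the estimate given by [1] and [15], contains a disc of positive radius.

On the other hand, $f$ is semialgebraic. By theorem 4.4, every coherent family has integral zero, and we recover $\partial g=\{0\}$ exactly.

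b) The following is a variant of a construction in [17]. Let $E=\mathbb R$, let $S=[0,1]$ with Lebesgue measure, and let $0<\theta\le1$. Let $(A_n)$ list, each infinitely often, the finite unions of rational subintervals of $S$ having measure at most $\theta$. Put

$$f_s(x)=\int_0^x\sum_n1_{A_n}(s)\,1_{]2^{-n-1},2^{-n}]}(\tau)\,d\tau.$$

The slope of $g$ on the $n$-th interval is $\mu(A_n)$, so $\partial g=[0,\theta]$. Every subset of a given finite subset of $S$ is cut out by infinitely many $A_n$. Therefore, for distinct $s_i$,

$$\partial\Big(\sum\lambda_if_{s_i}\Big)=\Big[-\sum\lambda_i^-,\ \sum\lambda_i^+\Big].$$

In particular, the constant family $T_s=1$ is coherent, and the inclusions (5) are strict when $\theta<1$. Moreover, the subdifferentials of the finite combinations do not depend on $\theta$, whereas $\partial g$ does. No formula based only on these subdifferentials can therefore be exact for all integrands satisfying (H).
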